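# The sharp worst-case cost of interpolation for linear free knot splines in $L_p$

Claude

*Autonomous unpublished manuscript*

## Abstract

An interpolating free knot spline (IFKS) may choose its knots, but must agree with the target function there. We ask whether the linear IFKS converges as fast as the best linear free knot spline (FKS), or equivalently the best shallow ReLU network, for every continuous target on $[0,1]$. In $L_p$ with $1\le p<\infty$ it does not, and for algebraic rates we find the worst-case loss together with its constant. If the FKS error with $N$ knots is at most $(1+o(1))N^{-s}$, then the IFKS error is at most
$$(1+o(1))\left(\frac23\,\frac{\log N}{N\log\log N}\right)^{s},$$
and a single continuous target attains this bound as $N\to\infty$. We also find the sharp constant for Hölder targets of exponent $\alpha\le1$, $\alpha<s$. For the extremal targets, refitting the weights on the optimal interpolation knots gives no asymptotic improvement. Moreover, the functions with IFKS error $O(N^{-s})$ do not form a linear space. In contrast, stretched exponential rates are always preserved, up to the constant in the exponent.

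## 1 Introduction

### 1.1 Overview

A univariate shallow ReLU network is a continuous piecewise linear function with movable breakpoints, that is, a free knot spline (FKS). Appella, Arridge, Budd, Deveney and Kreusser [1] train such a function in two levels. They first seek the best knots $k_i$ for the *interpolating* free knot spline (IFKS), whose weights are the samples $u(k_i)$ of the target. They then refit the weights, either freezing the knots or letting them move further.

Two observations support this method. The IFKS has the same order of convergence as the FKS for classes of singular targets, and in computations the two sets of optimal knots are close. This raises a question: *does the IFKS match the rate of the FKS for every continuous target, and if not, how much can be lost?*

Write $E_N(u)$ and $I_N(u)$ for the best FKS and IFKS errors with $N$ knots. In the uniform norm, interpolation is a projection of norm one, so $I_N\le2E_N$. In $L_p$ with $p<\infty$, which includes the least squares loss, point evaluation is unbounded. The issue is whether the freedom to choose the knots makes up for this.

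#### 1.1.1 Smooth and mildly singular targets

The classical theory of optimal knots rests on equidistribution; see de Boor [4], Burchard and Hale [5], and Huang and Russell [7]. For sufficiently smooth $u$ and $p=2$,
$$N^4E_N^2\to\frac1{720}\Big(\int_0^1|u''|^{2/5}\Big)^5,\qquad N^4I_N^2\to\frac1{120}\Big(\int_0^1|u''|^{2/5}\Big)^5. \tag{1.1}$$
The first limit is due to Barrow and Smith [3]; for the second see [1, 7]. Interpolation then costs a factor $\sqrt6$. Power singularities such as $x^{2/3}$ also give order $N^{-2}$ for both errors [1]. Sharp interpolation asymptotics for smooth functions on triangulations are given in [2, 10].

#### 1.1.2 General targets

For the FKS there is also a theory of rough targets. Petrushev's direct and inverse theorems [11] describe its rates of convergence through Besov spaces; see the survey [6]. The relevant spaces do not embed in $C[0,1]$, so these theorems do not control interpolation. Some constraints are known to cost nothing in the order of convergence: Kopotun and Shadrin [9] proved this for the preservation of $k$-monotonicity. We know of no earlier sharp comparison of $I_N$ with $E_N$ for general continuous targets.

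#### 1.1.3 A motivating example

The following informal picture explains the loss. Consider a very narrow spike standing on a faint tail proportional to $|x|^{-1/p}$. The tail has negligible $L_p$ norm, so an FKS ignores it and spends three knots on the spike.

An IFKS with a knot near the spike samples the tail where it is high. It cannot return to zero in one long cell without a large error, and must descend through geometrically spaced knots on each side. For $n$ spikes, with the tails as large as the FKS rate allows, each descent needs about $\log n/\log\log n$ knots. The constant $2/3$ compares two descents with three knots.

### 1.2 Contributions

Let $1\le p<\infty$, $0\le\alpha\le1$ and $s>\alpha$. Let $C^{0,\alpha}$ be the Hölder class on $[0,1]$, with $C^{0,0}=C[0,1]$, and put
$$\theta=\frac{s-\alpha}{s(1+\alpha p)},\qquad \delta_N=\left(\frac{2\theta}{3}\,\frac{\log N}{N\log\log N}\right)^{s}. \tag{1.2}$$
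Thus $\theta=1$ for merely continuous targets.

Our main result is that every $u\in C^{0,\alpha}$ satisfies
$$\limsup_{N\to\infty}\frac{I_N(u)}{\delta_N}\le\limsup_{N\to\infty}N^sE_N(u),$$
and that some $u\in C^{0,\alpha}$ has $E_N(u)\sim N^{-s}$ and $I_N(u)\sim\delta_N$. For example, with $p=s=2$ the sharp constant $2\theta/3$ is $2/3$ for continuous targets and $1/9$ for Lipschitz targets.

The extremal target has two further properties. First, on any knots that are within a constant factor of optimal for interpolation, *every* choice of weights has error at least $(1-o(1))\delta_N$. Two-level training with frozen knots therefore suffers the full loss, even if both levels are solved exactly. Second, the target is a sum of two functions whose IFKS errors are $O(N^{-s})$. Hence no linear function space characterises this rate for the IFKS.

We also show that the rate $N^{-2}$ can be lost for $C^1$ targets that are smooth except at one endpoint. Finally, we prove a non-asymptotic bound on $I_N$ for all continuous targets, which shows that stretched exponential rates survive interpolation.

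### 1.3 Outline

Section 2 gives definitions and elementary estimates. Section 3 proves the upper bound, and Section 4 constructs the extremal target. Section 5 treats smoother targets and other rates. Section 6 draws conclusions.

## 2 The FKS and the IFKS as nonlinear approximators

### 2.1 Definitions

Throughout, $1\le p<\infty$. We write $\|\cdot\|_A$ for the norm of $L_p(A)$, and omit $A$ when $A=[0,1]$. Positive constants $c,C$ may depend on $p,s,\alpha$ and on the fixed profile $\varphi$ of Section 4.

A *knot set* is a finite set $K\subset[0,1]$ containing $0$ and $1$. Its *cells* are the closed intervals between consecutive knots. Let $S(K)$ be the space of continuous functions that are linear on each cell.

**Definition 1 (FKS error).** $E_N(u)=\inf\{\|u-y\|:\ y\in S(K),\ \#K\le N\}$.

**Definition 2 (IFKS error).** For continuous $u$, let $\Pi_Ku\in S(K)$ agree with $u$ on $K$. Then $I_N(u)=\inf\{\|u-\Pi_Ku\|:\ \#K\le N\}$.

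A spline with $N$ knots is a shallow ReLU network of width $N-1$, and a network of width $W$ has at most $W+2$ knots. Our asymptotic statements about $E_N$ therefore apply equally to these networks.

### 2.2 Elementary estimates

Let $J=[a,b]$ be a cell. By convexity, every continuous $v$ satisfies
$$\|\Pi_Kv\|_J^p\le\frac{|J|}2\big(|v(a)|^p+|v(b)|^p\big). \tag{2.1}$$
If $u\in C^{0,\alpha}$, there is an $H$ with $|u(x)-u(x')|\le H|x-x'|^\alpha$, and hence
$$\|u-\Pi_Ku\|_J^p\le H^p|J|^{1+\alpha p}. \tag{2.2}$$

The next lemma says that two knots cannot form a spike. It is the source of the number 3 in both the upper and the lower bound.

**Lemma 2.1.** *Let $w$ be continuous and piecewise linear on $[x-r,x+r]$, with at most two interior breakpoints. Then $|w(x)|^p\le Cr^{-1}\|w\|^p_{[x-r,x+r]}$.*

*Proof.* On a linear piece $J$ we have $\max_J|w|^p\le C|J|^{-1}\|w\|_J^p$. Take a piece containing $x$. If its length is at least $r/2$, we are done. Otherwise both its ends are interior breakpoints within $r/2$ of $x$, and the other two pieces have length at least $r/2$. These pieces control the values of $w$ at the two breakpoints, and hence at $x$. ∎

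## 3 Finding good knots for the IFKS

### 3.1 Overview

**Theorem 3.1.** *Let $0\le\alpha\le1$, $s>\alpha$ and $u\in C^{0,\alpha}$. With $\delta_N$ as in (1.2),*
$$\limsup_{N\to\infty}\frac{I_N(u)}{\delta_N}\le\limsup_{N\to\infty}N^sE_N(u).$$

We cannot simply interpolate at the knots of a good FKS, since its error may be large at exactly those points. Instead we enclose these knots in short intervals with well-behaved endpoints, and join the intervals by graded meshes.

### 3.2 Choosing the sample points

The short intervals come from a one-dimensional form of the ball-growth construction that Jerrard [8] and Sandier [12] introduced for Ginzburg–Landau vortices.

**Lemma 3.2 [Growth].** *Let $\phi\ge0$ be an integrable Borel function on $\mathbb R$, let $X$ be a finite set with radii $r_x>0$, and let $T>0$. There is a family $\mathcal J$ of disjoint closed intervals, each meeting $X$, such that:*

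1. *each $[x-r_x,x+r_x]$ with $x\in X$ lies in a member of $\mathcal J$;*
2. *$|J|\le2e^T\sum_{x\in X\cap J}r_x$ for every $J\in\mathcal J$;*
3. *$\displaystyle\sum_{J=[a,b]\in\mathcal J}\frac{|J|}2\big(\phi(a)+\phi(b)\big)\le\frac1T\int\phi$.*

*Proof.* Start at time $0$ with the components of $\bigcup_x[x-r_x,x+r_x]$. Move both endpoints of each interval $J$ outwards at speed $|J|/2$. When intervals touch, replace them by their union. Lengths grow exponentially at unit rate and add at mergers, so properties 1 and 2 hold at all times up to $T$.

The endpoints sweep over almost every point at most once. By a change of variables, the integral over $[0,T]$ of the sum in property 3 is therefore at most $\int\phi$. So property 3 holds at some time other than the finitely many merger times. ∎

The second lemma combines classical geometric grading with averaging. We write $\log_+=\max(\log,0)$.

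**Lemma 3.3 [Grading].** *Let $v\in C[a,b]$, $\ell=b-a$, $g,g'>0$ and $R\ge2$. There is a partition of $[a,b]$ with at most*
$$1+\frac{\log_+(\ell/(4g))+\log_+(\ell/(4g'))}{\log R}$$
*interior knots, whose interpolant $\Pi v$ satisfies*
$$\|v-\Pi v\|^p_{[a,b]}\le CR\big(\|v\|^p_{[a,b]}+g|v(a)|^p+g'|v(b)|^p\big).$$

*Proof.* Take the windows $(a+gR^i/2,\,a+gR^i)$ for the integers $i\ge1$ with $gR^i\le\ell/4$. Take the corresponding windows at $b$, using $g'$, and the middle window $(a+\ell/4,\,b-\ell/4)$. These windows are disjoint. In each window $W$ choose a knot $k$ with $|W||v(k)|^p\le\|v\|_W^p$.

The two cells adjoining this knot have total length at most $8R|W|$. Indeed, for the $i$th window on the left, either the next knot is within $gR^{i+1}$ of $a$, or $\ell<4gR^{i+1}$. The right windows are symmetric, and the middle window has length $\ell/2$. In the same way, the cells at $a$ and $b$ have lengths at most $4Rg$ and $4Rg'$. Now sum (2.1) over the cells and use the triangle inequality. ∎

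### 3.3 Proof of Theorem 3.1

By homogeneity, it suffices to assume $\limsup N^sE_N(u)<1$ and to prove $\limsup I_N(u)/\delta_N\le1$. Fix $0<\varepsilon<1/2$. Let $n$ be large and put $\lambda=\log n$. Asymptotic notation refers to $n\to\infty$ with $u$ and $\varepsilon$ fixed.

**Step 1: three approximations.** Put
$$n_0=\lceil\varepsilon n\rceil,\qquad n_1=n,\qquad n_2=\lceil n\lambda^{1-\varepsilon}\rceil .$$
Choose knot sets $X_i$ with $\#X_i=n_i$, and $y_i\in S(X_i)$ with $\|u-y_i\|\le n_i^{-s}$. Let $X=X_0\cup X_1\cup X_2$, so that $\#X\le3n_2$.

Let $Z$ consist of $X_0$ and every $\lfloor\lambda\rfloor$th point of $X$. Then $\#Z\le(\varepsilon+o(1))n$. We call the cells of $Z$ *blocks*. Each block contains at most $2\lambda$ points of $X$, and $y_0$ is linear on it.

**Step 2: a local length scale.** Let $d(x)$ be the smaller of $\operatorname{dist}(x,Z)$ and the distance from $x$ to the third nearest point of $X_1$. Put
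$$\rho(x)=d(x)+t,\qquad\text{where}\quad t^{1+\alpha p}=n^{-sp-1}\lambda^{-1}.$$
The function $\rho$ is 1-Lipschitz.

If $d(x)\le r$, then $x$ is within $r$ of a point of $Z$ or of three points of $X_1$. Hence $|\{d\le r\}|\le Dr$, where $D=\frac23n+2\#Z$. It follows that
$$\int_0^1\frac{dx}{\rho}\le\int_0^\infty\frac{\min(Dr,1)}{(r+t)^2}\,dr=D\log\Big(1+\frac1{Dt}\Big)\le\Big(\frac23+2\varepsilon+o(1)\Big)sp\theta\,n\lambda. \tag{3.1}$$
The last step uses $\frac{sp+1}{1+\alpha p}-1=sp\theta$.

**Step 3: the knots.** Put
$$\phi=n_0^{sp}|u-y_0|^p+n_2^{sp}|u-y_2|^p,\qquad\text{so that}\quad\int_0^1\phi\le2.$$
For each block $B$, apply Lemma 3.2 to $\phi\mathbf 1_B$ and $X\cap B$, with $r_x=\lambda^{-2}\rho(x)$ and $T=\frac12\log\lambda$. Call the resulting family $\mathcal J_B$. For $J\in\mathcal J_B$ put $\rho_J=\min_{J\cap B}\rho$.

Property 2 gives $|J|\le4\lambda^{-1/2}\max_{J\cap B}\rho$. Since $\rho$ is 1-Lipschitz, for large $n$ we have $\rho\le2\rho_J$ on $J\cap B$. Properties 1 and 2 now give
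$$|J|\ge2\lambda^{-2}\rho_J,\qquad\sum_{J\in\mathcal J_B}\frac{|J|}{\rho_J}\le8\lambda^{-1/2}. \tag{3.2}$$

We call the intervals $J\cap B$ *gaps*, and make each gap a single cell. The closures of the remaining parts of $B$ are called *bridges*. Altogether there are at most $6n_2$ gaps and at most $6n_2$ bridges.

The endpoints of $B$ belong to $X$, so each bridge $[a,b]$ joins two intervals $J,J'\in\mathcal J_B$. It contains no point of $X$, so $y_2$ is linear on it. Partition it by Lemma 3.3 with
$$v=u-y_2,\qquad g=|J|,\qquad g'=|J'|,\qquad R=\lambda^{sp(1-2\varepsilon)}.$$
This defines a knot set $K$.

**Step 4: the number of knots.** Consider a bridge $[a,b]$ of length $\ell$. By (3.2), $g\ge\lambda^{-2}\rho(a)$. Since $\rho(x)\le\rho(a)+x-a$ on the bridge,
$$\log_+\frac{\ell}{4g}\le2\log\lambda+\log\Big(1+\frac{\ell}{2\rho(a)}\Big)\le2\log\lambda+\int_a^{a+\ell/2}\frac{dx}\rho .$$
The same holds at $b$. As $\log\lambda/\log R$ is constant, (3.1) gives
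$$\#K\le O(n_2)+\frac1{\log R}\int_0^1\frac{dx}\rho\le(\kappa_\varepsilon+o(1))\frac{n\log n}{\log\log n},\qquad\kappa_\varepsilon=\frac{(2/3+2\varepsilon)\theta}{1-2\varepsilon}. \tag{3.3}$$

**Step 5: the error.** On a bridge, $u-\Pi_Ku=v-\Pi_Kv$ and $|v|^p\le n_2^{-sp}\phi$. By Lemma 3.3 and property 3, the bridges contribute at most
$$CRn_2^{-sp}\le Cn^{-sp}\lambda^{-sp\varepsilon}=o(n^{-sp})$$
to $\|u-\Pi_Ku\|^p$.

For large $n$, a gap with $\rho_J\le2t$ has length at most $t$, by (3.2). By (2.2), these gaps contribute at most $6n_2H^pt^{1+\alpha p}=o(n^{-sp})$.

Let $G$ be the union of the remaining gaps. On such a gap $d\ge\rho_J/2>0$, so $J$ lies in the interior of its block $B$. Put $w=y_1-y_0$. Since $y_0$ is linear on each block,
$$u-\Pi_Ku=(u-y_1)+w-\Pi_K(u-y_0)\quad\text{on }G .$$
The first term has norm at most $n^{-s}$.

For the second term, let $x\in J$. The interval $[x-d(x),x+d(x)]$ lies in $B$, and $w$ has at most two breakpoints in its interior. Lemma 2.1 gives $|w(x)|^p\le C\rho_J^{-1}\|w\|_B^p$. By (3.2) and $\|w\|\le2n_0^{-s}$,
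$$\|w\|_G^p\le C\lambda^{-1/2}\|w\|^p=o(n^{-sp}).$$
For the third term, (2.1) and property 3 give
$$\|\Pi_K(u-y_0)\|_G^p\le2n_0^{-sp}/T=o(n^{-sp}).$$
Altogether, $\|u-\Pi_Ku\|\le(1+o(1))n^{-s}$.

Finally, take $\kappa>\kappa_\varepsilon$ and $n=\lfloor N\log\log N/(\kappa\log N)\rfloor$. By (3.3), $\#K\le N$ for large $N$. Hence $\limsup I_N(u)/\delta_N\le(3\kappa/(2\theta))^s$. Let $\kappa\downarrow\kappa_\varepsilon$ and then $\varepsilon\downarrow0$. ∎

## 4 A target function that attains the bound

### 4.1 Overview

**Theorem 4.1.** *Let $0\le\alpha\le1$ and $s>\alpha$. There are $\psi,q\in C^{0,\alpha}$ such that, with $u=\psi+q$:*

**(a)** *$I_N(\psi)=O(N^{-s})$ and $I_N(q)=o(N^{-s})$.*

**(b)** *$E_N(u)\sim N^{-s}$ and $I_N(u)\sim\delta_N$.*

**(c)** *If $\#K_N\le N$ and $\|u-\Pi_{K_N}u\|=O(\delta_N)$, then*
$$\min_{y\in S(K_N)}\|u-y\|\ge(1-o(1))\,\delta_N .$$

By (a) and (b), the class $\{u\in C^{0,\alpha}:I_N(u)=O(N^{-s})\}$ is not closed under addition. Part (c) is the statement about two-level training with frozen knots.

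### 4.2 Spikes and tails

This subsection and the next use only $0\le\alpha<s$, with $\theta$ given by (1.2). We will also apply them with $\alpha>1$ in Section 5.

Fix a Lipschitz function $\varphi\ge0$ that is supported in $[-1,1]$, is positive on $[-\frac12,\frac12]$, and has $\int\varphi^p=1$. For $j\ge j_0$ define
$$\mu_j=sp\,3^{-sp}j^{-sp-1},\qquad\nu_j=\frac{\mu_j}{(\log j)^{sp+1}\log\log j},\qquad\ell_j=\frac1{j\log^2j},\qquad t_j^{1+\alpha p}=\mu_j\log j .$$
Then
$$\sum_{j>m}\mu_j\sim(3m)^{-sp},\qquad\log(\ell_j/t_j)\sim sp\theta\log j. \tag{4.1}$$
Put $x_j=\ell_j+2\sum_{i>j}\ell_i$ and $r_j=t_j\log j$, and let
$$U_j=[x_j-\ell_j,\,x_j+\ell_j],\qquad V_j=(x_j-r_j,\,x_j+r_j).$$
The intervals $U_j$ have disjoint interiors and accumulate only at $0$. Take $j_0$ so large that $U_j\subset(0,1)$, $\log\log j\ge1$ and $12r_j<\ell_j$ for all $j\ge j_0$.

For $0\le i\le L_j=\lfloor\log_2(\ell_j/t_j)\rfloor$ put
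$$\varphi_{j,i}(x)=(2^it_j)^{-1/p}\,\varphi\Big(\frac{x-x_j}{2^it_j}\Big).$$
Define the *spike*, the *tail* and their sum by
$$\psi_j=\mu_j^{1/p}\varphi_{j,0},\qquad q_j=\nu_j^{1/p}\sum_{i=0}^{L_j}\varphi_{j,i},\qquad u_j=\psi_j+q_j .$$
These functions are nonnegative and supported in $U_j$, and $\|\psi_j\|^p=\mu_j$.

Summing a geometric series gives
$$\sum_{i\ge0}(2^it_j)^{-1/p}\,\mathbf 1_{\{|x-x_j|\le2^it_j\}}\le C\max(|x-x_j|,t_j)^{-1/p}. \tag{4.2}$$
Consequently
$$\|q_j\|^p\le C\nu_j\log j=o(\mu_j). \tag{4.3}$$
For a lower bound, keep only the term with the least $i$ such that $2^it_j\ge2|x-x_j|$. Since $2^{L_j}t_j>\ell_j/2$, this gives
$$q_j(x)^p\ge\frac{c\,\nu_j}{\max(|x-x_j|,t_j)}\qquad\text{for }|x-x_j|\le\ell_j/4. \tag{4.4}$$
Finally, for $k=0,1$, and also for $k=2$ if $\varphi$ is smooth,
$$\|u_j^{(k)}\|_{L_\infty}\le C(\mu_j/t_j)^{1/p}t_j^{-k}=Ct_j^{\alpha-k}(\log j)^{-1/p}. \tag{4.5}$$
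The same bounds hold for $\psi_j$ and $q_j$ separately.

### 4.3 The cost of resolving one spike

**Lemma 4.2.** *If $K$ has at most two knots in $V_j$, then every $y\in S(K)$ satisfies $\|u_j-y\|_{U_j}^p\ge(1-o(1))\mu_j$ as $j\to\infty$, uniformly in $K$ and $y$.*

*Proof.* By (4.3) we may replace $u_j$ by $\psi_j$. If $\|y\|_{U_j}\ge2\mu_j^{1/p}$, the triangle inequality suffices. Otherwise apply Lemma 2.1 with $r=r_j/2$ at each point of $P=[x_j-t_j,x_j+t_j]$. This gives
$$\|y\|_P^p\le C(t_j/r_j)\|y\|^p_{U_j}=o(\mu_j),$$
while $\|\psi_j\|_P^p=\mu_j$. ∎

The next lemma shows that sampling near the spike without enough surrounding knots is far worse than ignoring the spike.

**Lemma 4.3.** *Fix $0<\varepsilon<1$ and put $m_j=(1-\varepsilon)\theta\log j/\log\log j$. The following holds for all $j\ge j_1(\varepsilon)$. Let $v\in C[0,1]$ be nonnegative and equal to $u_j$ on $U_j$. Suppose that $K$ has a knot in $V_j$ and at most $2m_j-1$ knots in the interior of $U_j$. Then*
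$$\|v-\Pi_Kv\|^p_{U_j}\ge(\log j)^{sp\varepsilon}\mu_j .$$

*Proof.* Let $k_0\in K\cap V_j$. One of the intervals $(x_j-\ell_j/4,\,k_0]$ and $[k_0,\,x_j+\ell_j/4)$ contains $m\le m_j$ knots. Since (4.4) is symmetric, we may suppose it is the second. Call these knots $k_0<\dots<k_{m-1}$, and put $k_m=x_j+\ell_j/4$.

Let $\xi_i=k_i-x_j+2r_j$. Then $\xi_i\ge\max(|k_i-x_j|,t_j)$, so (4.4) gives $v(k_i)^p\ge c\nu_j/\xi_i$. Also, by (4.1),
$$\log(\xi_m/\xi_0)\ge\Lambda_j:=\log\frac{\ell_j}{12r_j}\sim sp\theta\log j .$$

For $i<m$, the function $\Pi_Kv$ is linear and nonnegative on $[k_i,k_{i+1}]$, and equals $v(k_i)$ at $k_i$. The integral of its $p$th power over this interval is therefore at least $v(k_i)^p(k_{i+1}-k_i)/(p+1)$. Hence
$$\|\Pi_Kv\|^p_{U_j}\ge c\nu_j\sum_{i<m}\Big(\frac{\xi_{i+1}}{\xi_i}-1\Big)\ge c\nu_j\,m\big(e^{\Lambda_j/m}-1\big)\ge c\nu_j\,m_j\big(e^{\Lambda_j/m_j}-1\big).$$
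Here we used the arithmetic–geometric mean inequality, and then the fact that $m(e^{\Lambda_j/m}-1)$ decreases in $m$.

Now $\nu_jm_j=\mu_j(\log j)^{-sp+o(1)}$ and $e^{\Lambda_j/m_j}=(\log j)^{sp/(1-\varepsilon)+o(1)}$. So the last expression equals
$$\mu_j(\log j)^{sp\varepsilon/(1-\varepsilon)+o(1)}.$$
Since $\|v\|_{U_j}^p=O(\mu_j)$, the triangle inequality completes the proof. ∎

### 4.4 Proof of Theorem 4.1

Take $\varphi$ to be a multiple of the hat function $(1-|x|)_+$, and put $\psi=\sum_j\psi_j$ and $q=\sum_jq_j$. By (4.5), the summands tend uniformly to zero and have uniformly bounded Hölder seminorms. In each sum their supports have disjoint interiors, so $\psi,q\in C^{0,\alpha}$.

**The two summands.** Interpolate $\psi$ at $0$, $1$ and the three breakpoints of each $\psi_j$ with $j\le m$. The interpolant is $\sum_{j\le m}\psi_j$. By (4.1),
$$I_N(\psi)\le(1+o(1))N^{-s}.$$
Likewise, $\sum_{j\le m}q_j$ is an interpolant of $q$ with at most $Cm\log m$ knots. By (4.3), the $p$th power of its error is at most
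$$C\sum_{j>m}\nu_j\log j\le\frac{C(m\log m)^{-sp}}{\log\log m}.$$
Hence $I_N(q)=o(N^{-s})$, which proves (a).

**The FKS error.** We have $E_{N+N'}(u)\le I_N(\psi)+I_{N'}(q)$. Taking $N'$ to be an arbitrarily small fixed fraction of $N$ gives $\limsup N^sE_N(u)\le1$.

Conversely, a set of $N$ knots has three or more points in at most $N/3$ of the intervals $V_j$. Apply Lemma 4.2 to the other indices $j>\sqrt N$. Since $\mu_j$ decreases,
$$E_N(u)^p\ge(1-o(1))\sum_{j>\sqrt N+N/3}\mu_j\sim N^{-sp}.$$
Thus $E_N(u)\sim N^{-s}$.

**The error on good interpolation knots.** Let $K_N$ be as in (c), fix $0<\varepsilon<1$, and consider only indices $j>N^{1-\varepsilon}$. Call $j$ *full* if the interior of $U_j$ contains more than $2m_j-1$ knots. For large $N$, all indices considered have $m_j\ge(1-\varepsilon)^2\theta\log N/\log\log N$. The number of full indices is therefore at most some $F$ with
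$$F\sim\frac{N\log\log N}{2(1-\varepsilon)^2\theta\log N}.$$
By (4.1),
$$\sum_{j\text{ not full}}\mu_j\ge\sum_{j>N^{1-\varepsilon}+F}\mu_j\sim(3F)^{-sp}\sim(1-\varepsilon)^{2sp}\delta_N^p .$$

By Lemma 4.3, the indices in the left-hand sum that have a knot in $V_j$ contribute at most
$$\big((1-\varepsilon)\log N\big)^{-sp\varepsilon}\,\|u-\Pi_{K_N}u\|^p=o(\delta_N^p).$$
The remaining indices have no knot in $V_j$, so Lemma 4.2 applies to them. Every $y\in S(K_N)$ thus satisfies
$$\|u-y\|^p\ge\big((1-\varepsilon)^{2sp}-o(1)\big)\delta_N^p .$$
Letting $\varepsilon\downarrow0$ proves (c).

**The IFKS error.** Theorem 3.1 gives $I_N(u)\le(1+o(1))\delta_N$. Choose $K_N$ with interpolation error at most $I_N(u)+\delta_N/N$. Applying (c) with $y=\Pi_{K_N}u$ gives the matching lower bound, and completes (b). ∎

## 5 Generalisations

### 5.1 Smoother target functions

The extremal target has infinitely many corners, but the loss of rate does not depend on them. Let $\tau=p/(2p+1)$, so that $\tau=2/5$ when $p=2$.

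**Theorem 5.1.** *Let $0<\beta<1$, and let $\eta_N>0$ tend to zero. There is a function $u\in C^{1,\beta}[0,1]\cap C^\infty(0,1]$ with $\int_0^1|u''|^\tau<\infty$ and $E_N(u)=O(N^{-2})$, such that*
$$I_N(u)\ge\eta_N\Big(\frac{\log N}{N\log\log N}\Big)^2\qquad\text{for infinitely many }N.$$

In particular, finiteness of the integral in (1.1) does not imply $I_N=O(N^{-2})$, even when the FKS achieves this rate. The general interpolation estimate recalled in the introduction of [1] therefore needs a further hypothesis on $u$.

*Proof.* Use Section 4.2 with $s=2$, $\alpha=1+\beta$ and $\varphi\in C^\infty(\mathbb R)$. Put
$$v_M=\sum_{M\le j<2M}u_j,\qquad u=\sum_{i\ge1}2^{-i}v_{M_i},$$
where $M_1\ge j_0$ and $M_{i+1}\ge2M_i$ will be chosen below. The sum is locally finite on $(0,1]$, and (4.5) gives $u\in C^{1,\beta}[0,1]$.

By scaling, $\int|\varphi_{j,i}''|^\tau$ does not depend on $j$ or $i$. Also $\mu_j^{\tau/p}\le C/j$ and $\nu_j^{\tau/p}\le C/(j\log j)$. Subadditivity of $x\mapsto x^\tau$ gives $\int|v_M''|^\tau\le C$, and hence $\int|u''|^\tau<\infty$.

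We next show that $E_N(v_M)\le CN^{-2}$, uniformly in $M$. The interpolant of $\varphi$ on $k$ equal cells of $[-1,1]$, extended by zero, has error at most $Ck^{-2}\mathbf 1_{[-1,1]}$.

- Using it in the spikes of $v_M$ takes $O(kM)$ knots. The $p$th power of the error is at most $Ck^{-2p}M\mu_M\le C(kM)^{-2p}$.
- Using it in the tails takes $O(kM\log M)$ knots. By (4.2), the $p$th power of the error is at most $Ck^{-2p}M\nu_M\log M\le C(kM\log M)^{-2p}$.

Give each part half of the knots and take $k$ as large as possible. If there are too few knots for $k=1$, approximate that part by zero, which satisfies the same bound with $k=1$. This proves the claim.

Now give $v_{M_i}$ a budget of $\lfloor cN2^{-i/4}\rfloor$ interior knots, with $c$ small enough that the total is at most $N-2$. Then
$$E_N(u)\le C\sum_i2^{-i/2}N^{-2}=O(N^{-2}).$$

For the lower bound, take $\varepsilon=1/2$ in Lemma 4.3, and let $M=M_i$ be large and $N=\lfloor Mm_M/2\rfloor$. For any set of at most $N$ knots, at most half of the intervals $U_j$ with $M\le j<2M$ have more than $2m_j-1$ interior knots. On each of the others, Lemma 4.2 or Lemma 4.3 applies to $2^iu$. Thus
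$$I_N(u)\ge c\,2^{-i}(M\mu_{2M})^{1/p}\ge c'\,2^{-i}\Big(\frac{\log N}{N\log\log N}\Big)^2,$$
with $c'$ independent of $i$ and $M$. Choose each $M_i$ so large that the corresponding $N$ has $\eta_N\le c'2^{-i}$. ∎

### 5.2 Other rates of convergence

A simpler form of the argument in Section 3 gives a bound with no assumption on the decay of $E_N$.

**Theorem 5.2.** *Let $u\in C[0,1]$ and $\omega=\max u-\min u$. For all integers $2\le n<M$,*
$$I_{11M}(u)\le C\max\big\{E_n(u),\ \omega^{n/M}E_M(u)^{1-n/M}\big\},$$
*where $C$ depends only on $p$.*

Taking $M=2n$ shows that if $E_N=O(e^{-aN^\gamma})$ with $a,\gamma>0$, then $I_N=O(e^{-a'N^\gamma})$ for some $a'>0$.

*Proof.* Let $\delta$ exceed the maximum on the right. Every interpolant has error at most $\omega$, so we may assume $\delta<\omega$. Define $\eta$ by $\omega^{n/M}\eta^{1-n/M}=\delta$. Then $E_M(u)<\eta<\delta$ and $(\omega/\delta)^{n/M}\le\delta/\eta$.

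Choose splines $y_1$ and $y_2$ with at most $n$ and $M$ knots, and with errors at most $\delta$ and $\eta$ respectively. Put
$$\phi=\frac{|u-y_1|^p}{\delta^p}+\frac{|u-y_2|^p}{\eta^p},\qquad L=\Big\lceil p\log_2\frac\omega\delta\Big\rceil,\qquad b=\Big\lceil\frac{Ln}M\Big\rceil .$$
Then $\int\phi\le2$ and $2^b\le4(\delta/\eta)^p$.

In each cell $[z,z+h]$ of $y_1$, take the windows $[z+2^{-i-1}h,\,z+2^{-i}h]$ for $1\le i\le L$, and their reflections in the midpoint. Mark a window if $i\in\{1,L\}$, if $b$ divides $i$, or if it or an adjacent window contains a knot of $y_2$. At most $4n+2nL/b+4M\le10M$ windows are marked.

In each marked window choose an interior point where $\phi$ is at most its mean over the window. Together with the knots of $y_1$, these points form a knot set $K$ with $\#K\le11M$.

The cells of $K$ that adjoin knots of $y_1$ have total length at most $2^{1-L}$. They contribute at most $2\delta^p$ to $\|u-\Pi_Ku\|^p$. Every other cell $J$ joins two consecutive marked windows $W,W'$, and there are two cases.

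- If $W$ and $W'$ are adjacent, then $|J|\le3\min(|W|,|W'|)$ and $y_1$ is linear on $J$.
- Otherwise $|J|\le2^{b+1}\min(|W|,|W'|)$, and the marking rule ensures that $y_2$ is linear on $J$.

Apply (2.1) to $u-y_1$ in the first case and to $u-y_2$ in the second. In both cases,
$$\|u-\Pi_Ku\|_J^p\le C\delta^p\int_{J\cup W\cup W'}\phi .$$
Almost every point lies in at most two of these sets. Summing gives $\|u-\Pi_Ku\|\le C\delta$, and we let $\delta$ decrease to the maximum. ∎

## 6 Conclusions

For continuous targets and an algebraic rate in $L_p$, $1\le p<\infty$, interpolation multiplies the number of knots needed by $(\frac23+o(1))\log N/\log\log N$ in the worst case. Hölder regularity of exponent $\alpha\le1$, $\alpha<s$, only multiplies the constant by $\theta$. If instead $s\le\alpha$, uniform knots already give $I_N=O(N^{-s})$.

The loss lies in the position of the knots. For the extremal target, a good interpolant must stay away from many spikes that the best FKS resolves, and no later choice of weights recovers them. This does not conflict with the experiments in [1], whose targets are smooth or have a single power singularity. It also says nothing about a second level in which the knots continue to move.

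The knots in Theorem 3.1 are built from near-best free knot splines, so the theorem does not supply a training algorithm. Natural open problems are to find the sharp constant for splines of higher degree, and to determine the cost of interpolation on freely chosen triangulations.
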